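# Losing Structure to Noise: Confirmation Bias in Particle Picking without False Positives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cryo-electron microscopy (cryo-EM) and tomography (cryo-ET), template matching often decides which patches enter the reconstruction. Applied to pure noise, it produces a copy of the template, so its bias is usually blamed on false positives. We ask whether it can also remove a structure that is really present, when every candidate patch contains a genuine particle.

We answer this question in a high-dimensional model with $L$ incoherent poses. Away from the phase boundaries, the maximum-likelihood reconstruction converges to the molecule, to a multiple of the template, or to an explicit hybrid, and we determine which. If the particles are too faint to be aligned individually, discarding any fixed fraction of them replaces the molecule by the template. A vanishing fraction is already enough, and we find its exact exponent: for weak signals the critical fraction is $L^{-1/3}$. The loss is not monotone in the threshold. A feature missing from a partly correct template is recovered at low thresholds, erased at intermediate ones, and recovered again at high ones.

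## 1 Introduction

Cryo-EM and cryo-ET estimate a molecular structure from many noisy copies in unknown poses. Before reconstruction, candidate patches are commonly scored against rotated versions of a reference, and those that score poorly are dropped. The surviving stack is then fitted by a likelihood that takes no account of this selection.

Balanov, Zabatani and Bendory [1] proved that this pipeline returns the reference when its input is pure noise and the threshold tends to infinity. They call the effect *structure from noise*. Two of the safeguards they discuss are to control the false discovery rate and to use the diagnostics of [10], which look for features left out of the template. Both suggest that a stack of genuine particles will show its genuine features. This leads to the converse question:

> *If every candidate contains the true molecule, can template-based selection make that molecule disappear from the reconstruction?*

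### 1.1 Earlier work on template bias

**Selection from pure noise.** The theory in [1] treats a fixed template bank and no signal, and leaves the presence of particles to future work. Its experiments with particles produce hybrid maps, from stacks that also contain many false positives. Earlier, Wang et al. [17] analyzed the average of the noise images most correlated with one reference.

**Alignment to a template.** The Einstein from Noise effect [8] comes from aligning observations to a reference or initializing an algorithm at it [2, 3]. Yin and Ling [20] show, in a Procrustes model, that alignment bias persists under a weak signal. In our setting the reconstruction never sees the template.

**Selection of real particles.** Experiments have been reassuring. Maximum-likelihood alignment has been reported to remove the imprint of the picking template [11], and features omitted from a template have been recovered at high resolution [10].

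**Likelihood theory.** Misspecified pose distributions and noise variances are studied in [19] and [15]. Our high-dimensional scaling is that of Romanov, Bendory and Ordentlich [14], who located the alignment threshold for unselected data.

### 1.2 Main results and work structure

We compute the limit of the global maximum-likelihood estimator as a function of the signal strength, the accuracy of the template and the threshold. Compared with [1], the data contain a signal, the bank grows with the dimension, and the selection may be arbitrarily mild. To our knowledge, neither the erasure of a genuine signal by selection nor its return at higher thresholds has been established before.

Section 2 sets up the model. Section 3 states the two main theorems. Section 4 applies them to omitted features and to a corrected likelihood, and Section 5 discusses their scope. The proofs are in the appendix.

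## 2 Preliminaries and problem formulation

### 2.1 The candidates and the selection rule

Let $R_0,\dots,R_{L-1}$ be orthogonal $d\times d$ matrices, called poses. They need not form a group. Let $S\in\mathbb R^d$ be the molecule and $x\in\mathbb R^d$ a unit-norm template. Write $S_\ell=R_\ell S$ and $x_\ell=R_\ell x$.

**Model 2.1 (Genuine particles).** The candidates are independent copies of
$$y=S_J+Z,$$
where $J$ is uniform on $\{0,\dots,L-1\}$ and $Z\sim\mathcal N(0,I_d)$ is independent of $J$. As in [1, Algorithm 1], a candidate is kept if $\max_\ell\langle y,x_\ell\rangle\ge T$, where $T>0$.

We denote the rejection probability by $\varepsilon$, the acceptance probability by $p=1-\varepsilon$, and the first $M$ kept candidates by $z_0,\dots,z_{M-1}$. There are no false positives at any threshold.

### 2.2 The downstream reconstruction

Relative to pure noise, the density of an unselected particle generated by a volume $V$ is
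$$h_V(z)=\frac1L\sum_{\ell=0}^{L-1}\exp\Big(\langle R_\ell V,z\rangle-\tfrac12\|V\|^2\Big).$$
The reconstruction $\widehat V$ is any maximizer over $\mathbb R^d$ of
$$F_M(V)=\frac1M\sum_{i=0}^{M-1}\log h_V(z_i).$$
This is the cryo-ET estimator of [1, Section 4.2], with the correct noise level and pose distribution. Its only misspecification is the selection. We measure errors up to a change of pose:
$$\operatorname{dist}(V,W)=\frac1\tau\min_{k,\ell}\|R_kV-R_\ell W\|,\qquad \tau=\sqrt{2\log L}.$$
We write $\widehat V\rightsquigarrow W$ if $\operatorname{dist}(\widehat V,W)\to0$ in probability as $L\to\infty$.

### 2.3 The high-dimensional regime

Fix constants $s>0$ and $0\le r\le s$, and let
$$\|S\|=s\tau,\qquad \langle S,x\rangle=r\tau .$$
Thus $r/s$ is the correlation between the template and the molecule. The value $s=1$ is the threshold for aligning a single particle [14]. Put $u_\ell=S_\ell/\|S\|$.

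**Assumption 2.2 (Incoherent poses).** The dimension satisfies $d\le L^{O(1)}$, and:

1. $|\langle x_k,x_\ell\rangle|$, $|\langle u_k,u_\ell\rangle|$ and $|\langle x_k,u_\ell\rangle|$ tend to $0$ uniformly over $k\ne\ell$.
2. There is $B=L^{o(1)}$ such that $\sum_\ell\big(\langle v,x_\ell\rangle^2+\langle v,u_\ell\rangle^2\big)\le B\|v\|^2$ for all $v$.

For example, take the cyclic shifts of $\mathbb R^L$ and a uniformly random pair $(x,S)$ with the prescribed norms and angle. The assumption then holds with high probability. The inner products are $O(\sqrt{\log L/L})$, and $B=O(\log L)$ is controlled by the maxima of the two power spectra.

## 3 Theoretical results

Model 2.1 and Assumption 2.2 are in force throughout, and $\eta\in(0,1)$ is an arbitrarily small constant. Every sample-size condition below is met, for a suitable $\eta$, when $M\ge dL$.

### 3.1 The three possible reconstructions

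Define the *locking threshold*
$$t_*=\begin{cases}\infty,& r=0,\\ (1+r^2)/(2r),&0<r<1,\\ r,& r\ge1.\end{cases}$$

**Theorem 3.1 (Molecule, template or hybrid).** Suppose $T/\tau\to t<\infty$ and $M\ge dL^\eta$.

1. If $s>1$ and $t<\min\{s,t_*\}$, then $\widehat V\rightsquigarrow S$.
2. If $\max\{1,s\}<t<t_*$, then $\widehat V\rightsquigarrow Tx$.
3. If $t>t_*$, then $\widehat V\rightsquigarrow S+(T-\langle S,x\rangle)\,x$.

The proof is in Appendix B. Above $t_*$, a typical kept particle matched the template in its true pose. The selected noise is then attached to the molecule in a fixed position, and the two are reconstructed together.

For $r<1<t<t_*$, a typical kept particle matched in an unrelated pose. The patch then holds two independently oriented objects, the molecule and a copy of the template made of noise. One volume can explain only one of them, and the likelihood chooses the brighter.

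### 3.2 Faint particles and mild selection

Apart from boundary cases, Theorem 3.1 leaves open only $s<1$ and $t\le1$. This range contains every rule that keeps a fixed fraction of faint particles, since a union bound gives $p\to0$ when $t>1>r$. Here the outcome is governed by $\varepsilon$. Define
$$c(a)=\begin{cases}1-2a^2,&0\le a\le1/\sqrt3,\\ (1-a^2)^2/(4a^2),&1/\sqrt3\le a\le1,\\0,&a\ge1,\end{cases}\qquad \Gamma(a)=c(a)-(1-a)_+^2 .$$
On the first two intervals, $\Gamma(a)$ equals $2a-3a^2$ and $(1-a)^3(1+3a)/(4a^2)$, respectively. So $\Gamma$ increases up to $\Gamma(1/3)=1/3$ and then decreases strictly to $\Gamma(1)=0$. Set
$$\gamma_c(s)=\max_{a\ge s}\Gamma(a)=\Gamma\big(\max\{s,1/3\}\big).$$

**Theorem 3.2 (Critical rejection fraction).** Suppose $s<1$, $\limsup T/\tau\le1$, and $\log(1/\varepsilon)/\log L\to\gamma\in[0,\infty]$.

1. If $\gamma>\gamma_c(s)$ and $M\ge dL^{c(s)+\eta}$, then $\widehat V\rightsquigarrow S$.
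2. If $\gamma<\gamma_c(s)$, let $\alpha$ be the unique solution of $\Gamma(\alpha)=\gamma$ in $(\max\{s,1/3\},1]$. If $M\ge dL^{c(\alpha)+\eta}$, then $\widehat V\rightsquigarrow\alpha\tau x$.

The proof is in Appendices C and D. The critical fraction is $L^{-\gamma_c(s)}$, which equals $L^{-1/3}$ for all $s\le1/3$. It does not depend on the accuracy of the template.

For $0<\gamma<\gamma_c(s)$, the laws of a kept and an unselected particle are at total variation distance $\varepsilon\to0$, and yet the molecule is lost. A fixed rejection fraction, such as one percent, corresponds to $\gamma=0$. It gives $\widehat V\rightsquigarrow\tau x$ with only $dL^\eta$ particles.

**The bias mechanism.** Informally, the likelihood rewards a volume whose particles would rarely have been rejected, and penalizes its statistical distance from the truth. For $V=a\tau x$ with $s<a<1$, the reward is about $\varepsilon L^{-(1-a)^2}$. The penalty is only about $L^{-c(a)}$, because faint particles of any shape look almost like noise. The reward wins when $\Gamma(a)>\gamma$, and the estimator takes the largest such amplitude. The main work is to rule out every other volume in $\mathbb R^d$.

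The function $c(a)=\max_{0\le\lambda\le1}\{\lambda-\lambda(1+\lambda)a^2\}$ has the form of the soft-covering exponent for random codes [7, 13], and $h_V$ resembles the partition function of the random energy model [5]. We need the corresponding lower bound for arbitrary, possibly clustered, centers. This is Lemma C.2.

## 4 Applications to validation and correction

### 4.1 Features omitted from the template

Let $D=S-\langle S,x\rangle x$ be the part of the molecule that the template does not predict. Each limit above is a multiple of $x$ plus either $D$ or $0$. The two theorems therefore give the following.

**Corollary 4.1 (Loss and return of an omitted feature).** Let $0<r<s<1$ and $M\ge dL$. As the threshold increases, the reconstruction passes through these regimes.

| Selection | Limit of $\widehat V$ | Feature $D$ |
|---|---|---|
| $t\le1$, $\gamma>\gamma_c(s)$ | $r\tau x+D$ | recovered |
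| $t\le1$, $\gamma<\gamma_c(s)$ | $\alpha\tau x$ | erased |
| $1<t<t_*$ | $Tx$ | erased |
| $t>t_*$ | $Tx+D$ | recovered |

For example, let $s=1/2$ and let the template have correlation $0.8$ with the molecule. The feature disappears when the rejected fraction passes $L^{-1/4}$, and it returns at $T=1.45\,\tau$. In between, the map lacks a feature that every particle carries.

In the last row, $(Tx+D)/T\to x$ as $t\to\infty$, which agrees with the limit in [1]. That normalization cannot distinguish the hybrid from the pure template.

### 4.2 A selection-aware likelihood

When $\varepsilon$ is polynomially small, the stack still determines the molecule. The classical correction for truncated samples (see [4]) recovers it. Let $p(V)$ be the acceptance probability of a particle generated by $V$.

**Proposition 4.2 (Recovery by the truncated likelihood).** In the setting of Theorem 3.2, let $0<\gamma<\infty$ and $M\ge dL^{c(s)+\eta}$. Fix $C>s$. Any maximizer $\widehat V_{\rm tr}$ of $F_M(V)-\log p(V)$ over $\|V\|\le C\tau$ satisfies $\widehat V_{\rm tr}\rightsquigarrow S$.

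For cyclic shifts and $s\le1/\sqrt3$, this sample size has the same exponent as the lower bound for unselected data in [14, Theorem 2.2].

## 5 Discussion and outlook

**Implications for mitigation.** Controlling false discoveries does not by itself remove template bias, since our stack has none. The correlation $r/s$ of the template affects when the lost features return, but for faint particles it does not affect when they are lost.

**Scope.** The results concern the global maximizer, white noise, and orthogonal incoherent poses. They do not cover tomographic projection or the contrast transfer function. They are asymptotic and suppress factors $L^{o(1)}$, which may matter at practical sizes. We have run no experiments.

**Future work.** We leave open the boundaries $t=t_*$, $t=s>1$ and $\gamma=\gamma_c(s)$, and the case $s=1$, $t\le1$. It would also be useful to know whether expectation-maximization reaches the global maximizer in the erased regimes.

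# Appendix

**Appendix organization.** Appendix A reduces the finite-sample problem to deterministic estimates. Appendix B proves Theorem 3.1. Appendix C bounds distances between particle distributions. Appendix D studies the rejection region and proves Theorem 3.2 and Proposition 4.2.

**Notations.** We write $a\lesssim b$ for $a\le L^{o(1)}b$. A quantity is *polynomially small* if it is $O(L^{-\kappa})$ for some $\kappa>0$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $Q$, and $\xi\sim\mathcal N(0,1)$. Inside $\mathbb E$, functions on $\mathbb R^d$ are evaluated at $Z\sim\mathcal N(0,I_d)$.

Volumes range over the ball $\mathcal B=\{\|V\|\le C_0\tau\}$, where $C_0$ is a large constant. To prove a bound uniformly in $V$, we prove it along an arbitrary sequence $V=V_L$, passing to subsequences on which bounded quantities converge.

The rejection region is $K=\{z:\max_\ell\langle z,x_\ell\rangle\le T\}$, up to a null set, and $A$ is its complement. We put
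$$F(V)=\tfrac1p\mathbb E[\mathbf 1_Ah_S\log h_V],\qquad U(V)=2\,\mathbb E\big[\mathbf 1_A(\sqrt{h_Vh_S}-h_S)\big],$$
$$H(V,W)^2=\mathbb E(\sqrt{h_V}-\sqrt{h_W})^2 .$$
Thus $F$ is the mean of $F_M$. Note that $h_0=1$.

## A Preliminaries

Besides the inequalities of Slepian and Prékopa, we use three published facts.

- **(F1)** [12, Theorem 2.1] If $g$ is convex and $g(Z)$ is integrable with median $g_0$, then $\mathbb P\big(g<g_0-y\,\mathbb E(g-g_0)_+\big)\le\Phi(-\sqrt{2\pi}\,y/32)$ for $y>0$.
- **(F2)** [6] If $K$ is convex with positive Gaussian measure and $m=\mathbb E[Z\mid Z\in K]$, then $\mathbb E[g(Z-m)\mid Z\in K]\le\mathbb Eg(Z)$ for every convex $g$.
- **(F3)** [9, Theorem 5.14] A log-concave density on $\mathbb R$ or $\mathbb R^2$ with covariance $\succeq I/2$ is bounded by an absolute constant.

**Lemma A.1.** Let $(v_\ell)$ be $(x_\ell)$ or $(u_\ell)$. For square-integrable $f_\ell$,
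$$\operatorname{Var}\sum_\ell f_\ell(\langle v_\ell,Z\rangle)\le B\sum_\ell\operatorname{Var}f_\ell(\xi).$$

*Proof.* Let $G\preceq BI$ be the Gram matrix, and let $f_{\ell,n}$ be the normalized Hermite coefficients of $f_\ell$. The variance equals $\sum_{n\ge1}\sum_{k,\ell}f_{k,n}f_{\ell,n}G_{k\ell}^n$. By the Schur product theorem, $G^{\circ n}\preceq BI\circ G^{\circ(n-1)}=BI$. ∎

**Lemma A.2.** If $T/\tau\to t$, then $p\gtrsim L^{-(t-r)_+^2}$ and $p\gtrsim L^{-(t^2-1)_+}$. In particular, $p\gtrsim1$ if $\limsup T/\tau\le1$.

*Proof.* The first bound uses only the template $x_J$. For the second, note that $\langle S_j,x_\ell\rangle\ge-o(\tau)$ for all $j,\ell$. Hence $p\ge\mathbb P(N>0)$, where $N$ counts the $\ell$ with $\langle Z,x_\ell\rangle\ge T+o(\tau)$. Here $\mathbb EN=L^{1-t^2+o(1)}$. Lemma A.1 gives $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge\mathbb EN/(\mathbb EN+B)$. ∎

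Fix a $(dL)^{-4}$-net $\mathcal N$ of $\mathcal B$ that contains the claimed limit, with $\log|\mathcal N|=O(d\log L)$. Part (c) of the next lemma is the square-root likelihood argument of [18].

**Lemma A.3.** Suppose $p\ge L^{-O(1)}$ and $M\ge d$. With probability tending to one:

(a) $\widehat V\in\mathcal B$, and its nearest point $\widetilde V\in\mathcal N$ satisfies $F_M(\widetilde V)\ge\max F_M-L^{-2}$.

(b) $\max_{\mathcal N}|F_M-F|=O\big(\tau^2\sqrt{d\log L/M}\big)$.

(c) $F_M(V)-F_M(S)\le U(V)/p+O(d\log L/M)$ for all $V\in\mathcal N$.

*Proof.* (a) The equation $\nabla F_M(\widehat V)=0$ expresses $\widehat V$ as a convex combination of the $L^M$ vectors $M^{-1}\sum_iR_{\ell_i}^\top z_i$. The law of the stack is at most $p^{-M}$ times the unselected law. Gaussian concentration and a union bound give
$$\mathbb P\big(\|\widehat V\|>s\tau+\sqrt{d/M}+y\big)\le(L/p)^Me^{-My^2/2}.$$
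Take $y$ to be a large multiple of $\tau$. Next, $\|\nabla F_M(V)\|\le\|V\|+M^{-1}\sum_i\|z_i\|$. Each $\|z_i\|$ has mean $O(\sqrt d+\tau)$, so with probability tending to one the gradient is at most $dL$ on $\mathcal B$.

(b) For a kept particle with noise $Z'$,
$$\mathbb P\big(\max_k|\langle R_kV,Z'\rangle|>C_0\tau y\big)\le2(L/p)e^{-y^2/2}.$$
So $\log h_V(z_i)$ has sub-Gaussian norm $O(\tau^2)$. Apply Hoeffding's inequality and a union bound.

(c) The variable $\exp\big(\tfrac M2(F_M(V)-F_M(S))\big)$ has mean $(1+U(V)/2p)^M\le e^{MU(V)/2p}$. Apply Markov's inequality and a union bound. ∎

## B Proof of Theorem 3.1

**Step 1: A reference law.** Put $b_{j\ell}=(T-\langle S_j,x_\ell\rangle)_+$ and $w_{j\ell}=S_j+b_{j\ell}x_\ell$. For $b>0$, on the set $\{\langle Z,x_\ell\rangle\ge b\}$ the standard Gaussian density is at most $e^{-b^2/2}$ times that of $\mathcal N(bx_\ell,I)$. Hence a kept particle $z$ satisfies, for every Borel set $E$,
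$$\mathbb P(z\in E)\le\frac1{Lp}\sum_{j,\ell}e^{-b_{j\ell}^2/2}\,\mathbb P(w_{j\ell}+Z\in E).\tag{B.1}$$
Here $b_{jj}=(T-r\tau)_+$, and $b_{j\ell}=T+o(\tau)$ for $j\ne\ell$. We define random indices $(j,\ell)$ and a vector $w$, independent of $Z$, in three regimes.

- (i) If $t\le\max\{1,r\}$, let $j=\ell$ be uniform and $w=S_j$.
- (ii) If $t>t_*$, let $j=\ell$ be uniform and $w=w_{jj}$.
- (iii) If $r<1<t<t_*$, let $(j,\ell)$ be a uniform pair of distinct indices and $w=w_{j\ell}$.

These regimes cover all cases of the theorem. In each of them, uniformly in $E$,
$$\mathbb P(z\in E)\le L^{o(1)}\,\mathbb P(w+Z\in E)+o(1).\tag{B.2}$$
In (i) this holds because $p\gtrsim1$. In (ii), Lemma A.2 shows that each diagonal weight in (B.1) is $\lesssim L^{-1}$, while the others sum to at most $L^{1+r^2-2tr+o(1)}\to0$. In (iii), each off-diagonal weight is $\lesssim L^{-2}$, while the diagonal ones sum to at most $L^{2tr-r^2-1+o(1)}\to0$.

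By the proof of Lemma A.3(b), $\log h_V(z)/\log L$ has bounded second moment. So if a constant bound on this ratio holds under $w+Z$ outside a polynomially small event, it holds for $F(V)/\log L$ up to $o(1)$.

**Step 2: Upper bound.** Fix $\delta\in(0,1)$ and $V\in\mathcal B$, and put $\mu_k=R_kV$. Say that $k$ is *tied* to a unit vector $v$ if $|\langle\mu_k,v\rangle|>\delta\tau$. Each $k$ is tied to at most $BC_0^2/\delta^2$ of the $2L$ vectors in Assumption 2.2.

Let $\mathcal I$ be the set of $k$ tied to $u_j$ or $x_\ell$. By Markov's inequality and the Gaussian tail bound, outside a polynomially small event,
$$|\mathcal I|\le L^\delta,\qquad h_V(Z)\le L^\delta,\qquad\max_{k\in\mathcal I}\langle\mu_k,Z\rangle\le2C_0\sqrt\delta\,\tau^2 .$$
The terms $k\notin\mathcal I$ contribute at most $e^{O(\delta)\tau^2}h_V(Z)$ to $h_V(w+Z)$. Bounding the remaining terms by their maximum gives
$$\frac{\log h_V(w+Z)}{\log L}\le\Big(\max_k\frac{2\langle\mu_k,w\rangle-\|V\|^2}{\tau^2}-1\Big)_++O(\sqrt\delta).\tag{B.3}$$
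Define
$$\Psi_W(V)=\big(\|W\|^2/\tau^2-1-\operatorname{dist}(V,W)^2\big)_+ .$$
In regimes (i) and (ii) we have $w=R_jW$, where $W$ is the claimed limit. Letting $\delta\to0$ yields $F(V)/\log L\le\Psi_W(V)+o(1)$.

In regime (iii), only $L^{1+o(1)}$ pairs $(j,\ell)$ admit an index $k$ tied to both $u_j$ and $x_\ell$. For every other pair and every $k$, one of the two summands of $w$ can be dropped in (B.3) at cost $O(\delta)$. Hence
$$F(V)/\log L\le\max\{\Psi_S(V),\Psi_{Tx}(V)\}+o(1).$$

**Step 3: Lower bound and conclusion.** Let $W$ be the claimed limit. Take $k=\ell$ if $W=Tx$, and $k=j$ otherwise. Then $\langle R_kW,w\rangle=\|W\|^2+o(\tau^2)$. Also $\langle R_kW,Z\rangle\ge-\delta\tau^2$ outside a polynomially small event. Keeping only this term of $h_W$ gives
$$F(W)/\log L\ge\|W\|^2/\tau^2-1-o(1).$$
In every case $\lim\|W\|/\tau>1$. In regime (iii), $W$ has strictly larger limiting norm than the other of $S$ and $Tx$.

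So for each $\delta_0>0$ there is $\kappa>0$ such that, for large $L$, $\operatorname{dist}(V,W)\ge\delta_0$ implies $F(V)\le F(W)-\kappa\log L$. The error in Lemma A.3(b) is $o(1)$, and Lemma A.3(a) finishes the proof. ∎

## C Distances between particle distributions

By the Cauchy–Schwarz inequality, every statistic $X$ satisfies
$$\big|\mathbb E[X(h_V-h_W)]\big|^2\le2H(V,W)^2\,\mathbb E[X^2(h_V+h_W)].\tag{C.1}$$

**Lemma C.1.** For $V,W\in\mathcal B$ and $\Lambda=\log(h_W/h_V)$,
$$\mathbb E[h_V\Lambda^2]+\mathbb E[h_V(e^\Lambda-1-\Lambda)]\lesssim H(V,W)^2+L^{-2}.$$

*Proof.* On $\{|\Lambda|\le\tau^4\}$, both $\Lambda^2$ and $e^\Lambda-1-\Lambda$ are at most $O(\tau^8)(e^{\Lambda/2}-1)^2$. On the complement, the integrands sum to at most $h_W+2h_V\Lambda^2$. Under either mixture, $\Lambda$ has sub-Gaussian norm $O(\tau^2)$, so the complement contributes $e^{-\Omega(\tau^4)}$. ∎

**Lemma C.2 (Distance from noise).** Let $V\in\mathcal B$ with $\|V\|/\tau\to a>0$. Then $H(V,0)^2\gtrsim L^{-c(a)}$. If $V$ is a multiple of $x$ or $S$, then also $H(V,0)^2\lesssim L^{-c(a)}$.

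*Proof.* Write $H=H(V,0)$, $\mu_k=R_kV$ and $h_V=\sum_k\rho_k$, where $\rho_k=L^{-1}e^{\langle\mu_k,z\rangle-\|V\|^2/2}$. Put
$$\Theta=\sum_k\mathbb E\min\{\rho_k,\rho_k^2\}=\mathbb E\min\big\{1,L^{-1}e^{\|V\|\xi+\|V\|^2/2}\big\}.$$
The second expression follows by a Gaussian shift. Substituting $\xi=y\tau$, Laplace's method gives
$$\frac{\log\Theta}{\log L}\to\max_y\big[-y^2+\min\{0,\,2ay+a^2-1\}\big]=-c(a).$$

*Step 1: Upper bound.* Write $h_V-1=X_1+X_2$, where $X_1$ and $X_2$ are the centered sums of $\rho_k\mathbf 1_{\rho_k\le1}$ and $\rho_k\mathbf 1_{\rho_k>1}$. Then
$$(\sqrt{h_V}-1)^2\le\min\{(h_V-1)^2,|h_V-1|\}\le4X_1^2+2|X_2|.$$
When $V$ is a multiple of $x$ or $S$, Lemma A.1 gives $H^2\le4B\Theta$.

*Step 2: Derivatives of the log-likelihood.* Let $V$ be arbitrary, and put $f=\log h_V$ and $\pi_k=\rho_k/h_V$. The tensor $\nabla^nf$ is the $n$th cumulant of the law $\sum_k\pi_k\delta_{\mu_k}$. It is a fixed linear combination of tensor products of moments. So its Hilbert–Schmidt norm is at most $C_n\|V\|^n$, in every dimension.

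If $f=\sum_jf_j$ is the Hermite decomposition, then
$$\mathcal E_n:=\mathbb E\|\nabla^nf\|_{\rm HS}^2=\sum_jj(j-1)\cdots(j-n+1)\,\mathbb Ef_j^2 .$$
Fix $\delta>0$ and $n\ge2+3/\delta$. Splitting the sum at $j=L^\delta$ gives, for large $L$,
$$\mathcal E_2\le L^{2\delta}\mathcal E_0+2^nL^{-\delta(n-2)}\mathcal E_n\le L^{2\delta}\mathcal E_0+L^{-2}.$$
Also $\mathcal E_1\le\mathcal E_0+\mathcal E_2$, and $\mathcal E_0\lesssim H^2+L^{-2}$ by Lemma C.1. Since $\delta$ is arbitrary, $\mathcal E_1+\mathcal E_2\lesssim H^2+L^{-2}$.

*Step 3: Lower bound.* We have $\sum_k\pi_k\mu_k\mu_k^\top=\nabla^2f+\nabla f\nabla f^\top$. Taking squared norms,
$$\|V\|^4\sum_k\pi_k^2\le\sum_{j,k}\pi_j\pi_k\langle\mu_j,\mu_k\rangle^2\le2\|\nabla^2f\|_{\rm HS}^2+2\|V\|^2\|\nabla f\|^2 .$$
Therefore $\mathbb E\sum_k\pi_k^2\lesssim H^2+L^{-2}$.

The sum $\sum_k\min\{\rho_k,\rho_k^2\}$ is at most $16\sum_k\pi_k^2$ where $h_V\le4$. Elsewhere it is at most $h_V\le4(\sqrt{h_V}-1)^2$. So $\Theta\lesssim H^2+L^{-2}$. Since $c(a)\le1$, the claim follows. ∎

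**Lemma C.3 (Distance from the molecule).** Let $s<1$ and $\delta>0$. If $V\in\mathcal B$, $\|V\|/\tau\to a$ and $\operatorname{dist}(V,S)\ge\delta$, then
$$H(V,S)^2\gtrsim L^{-c(\max\{a,s\})}.$$

*Proof.* If $a>s$, then $c(a)<c(s)$, and the claim follows from Lemma C.2 and the triangle inequality.

Let $a\le s$. Expanding $\|R_kV-S_\ell\|^2\ge\delta^2\tau^2$ gives a constant $\sigma_0\in(0,s)$ such that, for large $L$, $\langle R_kV,u_\ell\rangle\le\sigma_0\tau$ for all $k,\ell$. Put $y=\min\{2s,(1+s^2)/(2s)\}$. Direct calculation shows
$$y>s,\qquad-(y-s)^2\le1-y^2,\qquad2(y-s)^2+1-y^2=c(s).$$
We use the statistic
$$X(z)=\sum_\ell\psi(\langle u_\ell,z\rangle),\qquad\psi(v)=\mathbf 1_{v\ge y\tau}-Q(y\tau)-\varphi(y\tau)v .$$
The function $g(v)=\mathbb E\psi(v+\xi)$ has $g(0)=g'(0)=0$ and $g''(v)=(y\tau-v)\varphi(y\tau-v)$. Hence, for $0\le\sigma\le s$ and $-C_0\tau\le v\le\sigma\tau$,
$$0\le g(v)\lesssim v^2L^{-(y-\sigma)^2}.$$
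Moreover $g(s\tau)\gtrsim L^{-(y-s)^2}$.

Let $\mu\in\mathcal B$ have overlaps $v_\ell=\langle\mu,u_\ell\rangle\le\sigma\tau$. Under $\mathcal N(\mu,I)$, the mean of $X$ is $\sum_\ell g(v_\ell)\lesssim L^{-(y-\sigma)^2}$. By Lemma A.1, its variance is at most
$$2B\sum_\ell\big[Q(y\tau-v_\ell)+\varphi(y\tau)^2\big]\lesssim\sum_\ell g(v_\ell)+L^{1-y^2}\lesssim L^{1-y^2}.$$
Apply this to $\mu=R_kV$ with $\sigma=\sigma_0$, and to $\mu=S_k$ with $\sigma=s$. In the second case the mean is at least $g(s\tau)$. Thus
$$\mathbb E[X(h_S-h_V)]\gtrsim L^{-(y-s)^2},\qquad\mathbb E[X^2(h_S+h_V)]\lesssim L^{1-y^2},$$
and (C.1) gives the claim. ∎

## D Mild selection

### D.1 The rejection region

In this subsection we assume the hypotheses of Theorem 3.2 with $\gamma<\infty$.

First, $T/\tau\to1$. Otherwise, along a subsequence, rejection would force $\max_\ell\langle Z,x_\ell\rangle\le(1-2\delta)\tau$ for some small $\delta>0$. Let $G$ be the Gram matrix of the templates and $\omega=\max_{k\ne\ell}|G_{k\ell}|\to0$. Slepian's comparison with equicorrelated variables gives
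$$\varepsilon\le Q(\delta\tau/\sqrt\omega)+\Phi\big((1-\delta)\tau/\sqrt{1-\omega}\big)^L .$$
This decays faster than every power of $L$, contradicting $\gamma<\infty$.

Put $q(\mu)=\mathbb P(\mu+Z\in K)$, $q_0=q(0)$ and $m=\mathbb E[Z\mid Z\in K]$.

**Lemma D.1.** We have $\|m\|^2\lesssim L^{-1}$ and $q(\mu)\le q_0e^{\langle m,\mu\rangle}$. For fixed $\beta\in[0,1)$, uniformly over $\mu\in\mathcal B$ with $\max_\ell\langle\mu,x_\ell\rangle\le\beta\tau$,
$$\big|q(\mu)/q_0-1-\langle m,\mu\rangle\big|\lesssim L^{-(1-\beta)^2}.$$
In particular, $\varepsilon=(1+o(1))q_0$.

*Proof. Step 1: Moment formulas.* Let $\Omega$ be the convex set of pairs $(T',\mu)$ with $T\le T'\le3\tau$ and $\mu$ as in the statement. For such a pair, put $t_\ell=T'-\langle\mu,x_\ell\rangle$ and $\kappa_\ell=e^{-t_\ell^2/2}$. At most $BC_0^2\tau^2$ indices have $\langle\mu,x_\ell\rangle>1$. Therefore
$$\max_\ell\kappa_\ell\lesssim L^{-(1-\beta)^2},\qquad\sum_\ell\kappa_\ell\lesssim1.\tag{D.1}$$

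Let $\nu$ be the standard Gaussian conditioned on the polyhedron $\{z:\langle z,x_\ell\rangle\le t_\ell\ \forall\ell\}$. Denote its mean by $m_\nu$ and its second-moment matrix by $\Sigma_\nu$. Let $b_\ell$ be the integral of its density over facet $\ell$, and $b_{j\ell}$ the integral over the intersection of facets $j$ and $\ell$.

For large $L$, any three templates are linearly independent. The divergence theorem, applied on the polyhedron and then on each facet, gives the formulas of Tallis [16]. With $\theta_\ell=\langle\theta,x_\ell\rangle$, they read
$$m_\nu=-\sum_\ell b_\ell x_\ell,\qquad\theta^\top(I-\Sigma_\nu)\theta=\sum_\ell t_\ell b_\ell\theta_\ell^2-\sum_{j\ne\ell}b_{j\ell}\frac{\theta_\ell(\theta_j-G_{j\ell}\theta_\ell)}{\sqrt{1-G_{j\ell}^2}}.\tag{D.2}$$

*Step 2: A self-improving bound.* Call a pair *good* if $\|m_\nu\|\le1/4$ and $\|I-\Sigma_\nu\|_{\rm op}\le1/4$. At a good pair, let $f$ be the marginal density of $\nu$ on the span of one or two templates, and let $y_0$ be its mode.

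By Prékopa's theorem, $f(y)e^{\|y\|^2/2}$ is log-concave, so $f(y)\le f(y_0)e^{-\|y-y_0\|^2/2}$. By (F3), $f(y_0)=O(1)$. Integrating shows that $y_0$ is within $O(1)$ of the mean, so $\|y_0\|=O(1)$.

The numbers $b_\ell$ and $b_{j\ell}$ are values of such marginals at points of squared norm $t_\ell^2$ and $(1+o(1))(t_j^2+t_\ell^2)$, respectively. Since $t_\ell=O(\tau)$, we obtain $b_\ell\lesssim\kappa_\ell$ and $b_{j\ell}\lesssim\kappa_j\kappa_\ell$.

Now $\|m_\nu\|^2\le B\sum_\ell b_\ell^2$. For unit $\theta$, both sums in the second formula of (D.2) are $\lesssim(1+\sum_j\kappa_j)\sum_\ell\kappa_\ell\theta_\ell^2$ in absolute value. So (D.1) gives
$$\|m_\nu\|^2+\|I-\Sigma_\nu\|_{\rm op}\lesssim L^{-(1-\beta)^2}\tag{D.3}$$
at every good pair.

*Step 3: Continuity.* The right side of (D.3) is polynomially small. So for large $L$ the good pairs form a relatively open and closed subset of $\Omega$. The pair $(3\tau,0)$ is good, because its polyhedron has Gaussian measure at least $1-L^{-8}$. Hence every pair is good. Taking $\beta=0$ and the pair $(T,0)$ bounds $m$.

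The function $q$ is log-concave and $\nabla\log q(0)=m$. Thus $q(\mu)\le q_0e^{\langle m,\mu\rangle}$, which is at most $2q_0$ on $\mathcal B$. For $T'=T$ we have $\nabla^2q(\mu)=q(\mu)(\Sigma_\nu-I)$. Taylor's formula and (D.3) give the expansion. The last assertion follows by taking $\mu=S_k$ and $\beta=s$. ∎

**Lemma D.2.** For fixed $a\in[1/3,1)$, uniformly in $\ell$,
$$1-q(a\tau x_\ell)/q_0\gtrsim L^{-(1-a)^2}.$$

*Proof.* Let $Y$ be $\langle Z,x_\ell\rangle$ conditioned on $Z\in K$. Its density is $\varphi$ times a log-concave function that vanishes above $T$, and $|\mathbb EY|\lesssim L^{-1/2}$.

Let $Y'$ be $\mathcal N(\theta,1)$ conditioned to be at most $T$. Its mean is $\theta-\varphi(T-\theta)/\Phi(T-\theta)$. We can therefore choose $|\theta|\lesssim L^{-1/2}$ so that $\mathbb EY'=\mathbb EY$.

The ratio of the two densities is log-concave, so the set where the density of $Y$ is larger is an interval. Together with the equal means, this implies $\mathbb Eg(Y)\le\mathbb Eg(Y')$ for convex $g$, by the usual two-crossing argument. With $\lambda=a\tau$,
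$$\frac{q(\lambda x_\ell)}{q_0}=\mathbb Ee^{\lambda Y-\lambda^2/2}\le e^{\lambda\theta}\frac{\Phi(T-\theta-\lambda)}{\Phi(T-\theta)}\le1-Q(T-\theta-\lambda)+L^{-1/2+o(1)} .$$
The tail term is $L^{-(1-a)^2+o(1)}$, and $(1-a)^2\le4/9<1/2$. ∎

**Lemma D.3.** For $V\in\mathcal B$,
$$\mathbb E\big[\mathbf 1_K(\sqrt{h_V}-1)^2\big]\lesssim\varepsilon\big(H(V,0)^2+L^{-1}\big).$$

*Proof.* The function $g=\sqrt{h_V}$ is log-convex, hence convex. Write $H=H(V,0)$ and let $g_0$ be a median of $g(Z)$. Then $g_0^2\le2$, $(g_0-1)^2\le2H^2$ and $\mathbb E(g-g_0)^2\le6H^2$. By (F1) with $y=\tau^2$,
$$\mathbb E[\mathbf 1_K(g_0-g)_+^2]\le6\tau^4q_0H^2+e^{-\Omega(\tau^4)}.$$
The last term is negligible because $\gamma<\infty$.

Next apply (F2) to the convex function $z\mapsto(g(z+m)-g_0)_+^2$. Since $g(z+m)\le e^{\|V\|\|m\|/2}g(z)$,
$$\mathbb E[\mathbf 1_K(g-g_0)_+^2]\le q_0\big[12H^2+2(e^{\|V\|\|m\|/2}-1)^2\big]\lesssim q_0(H^2+L^{-1}).$$
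Combine these bounds with $(g-1)^2\le2(g-g_0)^2+4H^2$. ∎

### D.2 Proof of Theorem 3.2

Write $H=H(V,S)$ and
$$H_K^2=\mathbb E\big[\mathbf 1_K(\sqrt{h_V}-\sqrt{h_S})^2\big],\qquad\varepsilon(V)=\mathbb E[\mathbf 1_Kh_V]=\frac1L\sum_kq(R_kV).$$
Expanding the square gives
$$U(V)=\varepsilon-\varepsilon(V)-H^2+H_K^2 .\tag{D.4}$$
Along a sequence $V\in\mathcal B$, let $a$ be the limit of $\|V\|/\tau$ and $\beta$ the limit of $\max_{k,\ell}\langle R_kV,x_\ell\rangle_+/\tau$. Then $\beta\le a$.

**Step 1: A bound for every volume.** Let $\gamma<\infty$. Write $\bar V=L^{-1}\sum_kR_kV$, and define $\bar S$ likewise. Linear statistics in (C.1) give $\|\bar S-\bar V\|\lesssim H$. By Lemma D.1,
$$\frac{q(S_k)}{q_0}\le1+\langle m,S_k\rangle+L^{-1+o(1)},\qquad\frac{q(R_kV)}{q_0}\ge1+\langle m,R_kV\rangle-L^{-(1-\beta)_+^2+o(1)} .$$
The second bound is trivial if $\beta\ge1$. Averaging over $k$,
$$\varepsilon-\varepsilon(V)\lesssim\varepsilon\big(L^{-(1-\beta)_+^2}+L^{-1/2}H\big).\tag{D.5}$$
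Lemmas D.3 and C.2, with $H(V,0)\le H+H(S,0)$, give
$$H_K^2\lesssim\varepsilon\big(H^2+L^{-c(s)}\big).\tag{D.6}$$
If $\gamma>0$, we use $L^{-1/2}H\le L^{-1}+H^2$ and absorb the terms $\varepsilon H^2$. This yields
$$U(V)\le L^{-\gamma+o(1)}\big(L^{-(1-\beta)_+^2}+L^{-c(s)}\big)-\tfrac12H^2 .\tag{D.7}$$

**Step 2: Proof of part 1.** Suppose $\operatorname{dist}(V,S)\ge\delta$ and put $a'=\max\{a,s\}$. Lemma C.3 gives $H^2\gtrsim L^{-c(a')}\ge L^{-c(s)}$.

If $\gamma_c(s)<\gamma<\infty$, then $\gamma+(1-\beta)_+^2>c(a')$ and $\gamma+c(s)>c(a')$. So (D.7) gives $U(V)\le-H^2/4$ for large $L$.

If $\gamma=\infty$, use $H_K^2\le\varepsilon+\varepsilon(V)$ in (D.4). This gives $U(V)\le2\varepsilon-H^2$, and the same bound follows.

Thus $U(V)\le-L^{-c(s)-\eta/2}$ uniformly over such $V$, for large $L$. By Lemma A.3(c), with probability tending to one, every such net point has $F_M(V)<F_M(S)-L^{-2}$. By Lemma A.3(a), none of them is $\widetilde V$. This proves part 1.

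**Step 3: The template beats the molecule.** Now let $\gamma<\gamma_c(s)$. Fix $a_0\in(\max\{s,1/3\},\alpha)$, and put
$$W=a_0\tau x,\qquad\Delta=L^{-\gamma-(1-a_0)^2},\qquad\Lambda=\log(h_W/h_S).$$
Then
$$p\,\big(F(W)-F(S)\big)=\varepsilon-\varepsilon(W)-\mathbb E[\mathbf 1_Ah_S(e^\Lambda-1-\Lambda)].$$
Lemma D.1 gives $|\varepsilon/q_0-1|\lesssim L^{-1/2}+L^{-(1-s)^2}$. With Lemma D.2, this yields $\varepsilon-\varepsilon(W)\gtrsim\Delta$.

By Lemmas C.1 and C.2, both the last expectation and $\mathbb E[h_S\Lambda^2]$ are $\lesssim L^{-c(a_0)}$. This is polynomially smaller than $\Delta$, because $\Gamma(a_0)>\gamma$. Since $p\gtrsim1$, the variable $\Lambda(z_i)$ has mean $\gtrsim\Delta$ and variance $\lesssim\Delta$.

We have $\gamma+(1-\alpha)^2=c(\alpha)$. So $M\Delta\ge dL^{\eta/2}$ once $a_0$ is close enough to $\alpha$. Chebyshev's inequality then gives $F_M(W)-F_M(S)\gtrsim\Delta$ with probability tending to one, and Lemma A.3(a,c) gives $U(\widetilde V)\gtrsim\Delta$. Letting $a_0\uparrow\alpha$ by a diagonal argument, we obtain
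$$U(\widetilde V)\gtrsim L^{-c(\alpha)}\tag{D.8}$$
with probability tending to one.

**Step 4: Identifying the maximizer.** We show that every sequence $V\in\mathcal B$ satisfying (D.8) has $a=\beta=\alpha$. This suffices, because $\operatorname{dist}(V,\alpha\tau x)^2\to a^2-2\alpha\beta+\alpha^2$.

Suppose $\gamma>0$. Since $\gamma+c(s)>c(\alpha)$, inequalities (D.7) and (D.8) force $\gamma+(1-\beta)_+^2\le c(\alpha)$. That is, $\beta\ge\alpha$.

Then $a\ge\alpha>s$, so Lemma C.3 gives $H^2\gtrsim L^{-c(a)}$, where $c(a)<c(s)$. Since $U(V)>0$, (D.7) requires
$$c(a)\ge\gamma+(1-\beta)_+^2\ge\gamma+(1-a)_+^2 .$$
Thus $\Gamma(a)\ge\gamma$, which means $a\le\alpha$.

Suppose instead $\gamma=0$, so that $\alpha=1$ and $U(V)\gtrsim1$. By (D.4), $U(V)\le\varepsilon-\varepsilon(V)$, and (D.5) forces $\beta\ge1$.

If $a>1$, choose $b\in(1,a)$ and let $E=\{z:\max_k\langle R_kV,z\rangle\ge b\tau\|V\|\}$. Then $\mathbb P(Z\in E)\le L^{1-b^2}$ and $\mathbb E[h_V\mathbf 1_{E^c}]\lesssim L^{-(a-b)^2}$. By Cauchy–Schwarz, $\mathbb E\sqrt{h_V}$ is polynomially small. But
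$$U(V)\le2\,\mathbb E\sqrt{h_Vh_S}\le2\,\mathbb E\sqrt{h_V}+2H(S,0),$$
and $H(S,0)$ is polynomially small too. This contradicts $U(V)\gtrsim1$. Hence $a=\beta=1$. ∎

### D.3 Proof of Proposition 4.2

Take $C_0\ge C$. By Lemma D.1, $1-p(V)=\varepsilon(V)\le2q_0\to0$ uniformly on $\mathcal B$.

Let $\operatorname{dist}(V,S)\ge\delta$. Lemma C.3 gives $H^2\gtrsim L^{-c(s)}$, so $H_K^2=o(H^2)$ by (D.6). Inequality (C.1) with $X=\mathbf 1_K$ gives $(p(V)-p)^2=o(H^2)$.

For a kept particle, the square root of the corrected likelihood ratio $p\,h_V/(p(V)h_S)$ therefore has mean
$$1-\frac{H^2-H_K^2-\big(\sqrt{p(V)}-\sqrt p\big)^2}{2\sqrt{p(V)\,p}}\le1-\frac{H^2}4 .$$
Apply Markov's inequality and a union bound over $\mathcal N$, as in Lemma A.3(c). With probability tending to one, the corrected objective at every such net point is below its value at $S$ by at least $L^{-c(s)-\eta/2}$.

Finally, $\log p(V)$ is $O(1)$-Lipschitz on $\mathcal B$. So moving from $\widehat V_{\rm tr}$ to its nearest net point changes the objective by $O(L^{-2})$. That net point must therefore be within distance $\delta$ of $S$. ∎
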